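# Optimal Joint Design and a Sharp Separation Threshold for Opportunistic Access to Many Independent Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A secondary user senses a fixed fraction of $N$ independent, identically distributed Markov channels in each slot. Sensing is imperfect, and the collision probability on each channel must stay below $\zeta$ whatever the history and the occupancy. For one sensed channel, Chen, Zhao and Swami proved a separation principle: it is optimal to use the Neyman–Pearson (NP) detector and trust it. They asked whether a similar principle holds for several sensed channels.

We answer this question in the limit $N\to\infty$. We assume that the NP test is nonrandomized, that the two terminals share randomness and a control link of rate $R\ge0$ per channel, and that the receiver can tell a collision from silence. The last assumption is vacuous when $\zeta=0$. The optimal throughput over all joint designs is the value of a single-channel control problem with one entropy constraint. Let $R^*$ be the control rate beyond which NP designs gain nothing from a faster link. Separation is asymptotically optimal for every $R>R^*$, and it loses throughput linear in $N$ for every $R<R^*$. For a receiver that observes only successes, we determine the optimum up to a rate offset of order $\zeta\log(1/\zeta)$. With either receiver, separation can lose an arbitrarily large factor.

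**Index terms:** Opportunistic spectrum access, separation principle, control channel, directed information.

## I. Introduction

In opportunistic spectrum access (OSA), a secondary user chooses channels to sense, tests them for primary signals, and decides whether to transmit. Chen, Zhao and Swami [1] showed that these decisions separate when one channel is sensed per slot. The sensor should be the NP detector whose miss probability equals the allowed collision probability, and the user should transmit exactly when that detector reports an idle channel. Only the choice of channel requires planning.

For multi-channel sensing, [1] obtains the same conclusion when the sensor and the access rule are required to act independently across channels. It observes that unrestricted designs can do better, proposes two heuristics, and leaves the optimal joint design open. We find that optimum for a large number of independent channels and determine when separation attains it.

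### A. Design Tradeoffs

*Tracking vs. synchronization.* The transmitter's measurements indicate which channels are worth sensing next. The receiver must tune to the same channels without seeing those measurements. Any use of them in channel selection must therefore be communicated.

*Detection vs. signaling.* The receiver does see where packets were sent. A deterministic access rule leaves the transmitter no freedom to shape this pattern. A randomized rule wastes some opportunities, but its random choices can carry information about the next sensing set.

### B. Main Results

All results concern the model of Section II: independent and identical channels, shared randomness, an imperfect nonrandomized NP test, and a collision constraint that holds for every history and occupancy vector. Unless stated otherwise, the receiver distinguishes collisions from silence.

*The optimal joint design.* As $N\to\infty$, the optimal throughput per channel is that of the best mixture of single-channel policies that meets the sensing budget on average and satisfies

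$$
\text{information used for channel selection}\ \le\ R+\text{entropy of the access randomization}.
$$

The converse holds for every $N$ and every horizon. In the designs that approach the optimum, the channels are asymptotically independent in law. They are coupled through the way the random choices are generated (Theorem 1).

*The separation threshold.* NP designs are asymptotically optimal if and only if they already achieve the throughput of an unlimited control link. Whenever the link limits them at all, a randomized detector does strictly better (Theorem 2). The critical rate is positive for the energy detector and one of the channels simulated in [1], provided the sensed fraction is small (Proposition 2).

*Other feedback models.* For the acknowledgement-only receiver of [1], we give bounds that coincide at $\zeta=0$ and otherwise differ by a rate offset of order $\zeta\log(1/\zeta)$ (Theorem 3). Without a control link, separation can lose a factor arbitrarily close to $1/(1-\epsilon)$, where $\epsilon$ is the false alarm probability (Proposition 3). We also find the capacity when data and control information share the packets (Theorem 4).

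### C. Related Work

Unnikrishnan and Veeravalli [2] track channels with soft measurements. They assume a dedicated control channel and restrict the access rule to a test on the current measurement. Che, Zhang and Gong [3] extend the separation principle to reactive primary users. Channel selection with a fixed sensor is a restless bandit problem, usually studied through Whittle's relaxation [4], [5]. Our single-channel problem is that relaxation with a variable detector and an added entropy constraint.

The use of actions as signals goes back at least to Witsenhausen [6]. Entropy constraints for coordination through actions were found by Gossner, Hernández and Neyman [7], and developed by Cuff and Zhao [8] and by Larrousse, Lasaulce and Bloch [9]. These are the closest antecedents of Theorem 1, and our converse follows their entropy accounting. They treat an i.i.d. source that the informed agent observes directly. Here the source is a hidden Markov process, the coordinated actions decide which parts of it are observed, and a safety constraint must hold exactly in every slot.

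Embedding an external message in the actions of a Markov decision process is studied in [10], [11], and with exact preservation of the policy in [12]. Our code is an instance of the Poisson matching method of Li and Anantharam [13]. Lemma 1 is a comparison of experiments in the sense of Blackwell [14]. We know of no earlier counterpart of Theorem 2.

### D. Organization

Section II gives the model and Section III the single-channel problem. Section IV states the coding theorem and the separation threshold. Section V treats other feedback models, and Section VI concludes. Proofs are in the appendices.

## II. Network Model

Logarithms are natural, and $h$ is the binary entropy function.

The occupancy $S_n(t)\in\{0\text{ (busy)},1\text{ (idle)}\}$ of channel $n$ is a stationary Markov chain. It moves from busy to idle with probability $\alpha\in(0,1)$ and stays idle with probability $\beta\in(0,1)$. The $N$ chains are independent. Put

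$$
\omega=\Pr\{S_n(t)=1\}=\frac{\alpha}{1+\alpha-\beta},\qquad \mu=\min\{\alpha,\beta,1-\alpha,1-\beta\}.
$$

Given all the states, the measurements $Y_n(t)$ are independent, with density $f_s$ when $S_n(t)=s$. The densities are taken with respect to a common measure on a standard Borel space, and $f_0+f_1>0$. Let $\ell=f_1/f_0\in[0,\infty]$.

Fix $\zeta\in[0,1)$. We assume that the NP test is nonrandomized and imperfect. That is, for some $\tau\in(0,\infty]$, the test $\psi=1_{[\ell\ge\tau]}$ satisfies

$$
\int\psi f_0=\zeta,\qquad q:=\int\psi f_1\in(0,1).
$$

The false alarm probability is $\epsilon=1-q$. The energy detector of [1] meets this assumption for every $\zeta\in(0,1)$.

Fix a sensed fraction $\gamma\in(0,1]$ and a control rate $R\ge0$. The terminals share independent random variables $Z(0),Z(1),\dots$, which are independent of the channels. They know $Z(0)$ at the start. Slot $t$ has four steps.

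1. The transmitter sends one of $\lfloor e^{NR}\rfloor$ messages over an error-free control link. There is no link when $R=0$.
2. Both terminals tune to a set of at most $\gamma N$ channels. The set is a function of their common history.
3. Both learn $Z(t)$. The transmitter measures the chosen channels and makes access decisions $\Phi_n(t)\in\{0,1\}$ on them. These decisions may depend jointly, and randomly, on everything it knows.
4. Both learn each outcome $O_n(t)\in\{\text{silence},\text{success},\text{collision}\}$. Unchosen channels are silent. The success indicator is $K_n(t)=S_n(t)\Phi_n(t)$.

Let $\mathcal F(t)$ be the transmitter's knowledge after step 2. A design must satisfy

$$
\Pr\{\Phi_n(t)=1\mid\mathcal F(t),\ \mathbf S(t)=\mathbf s\}\le\zeta\qquad\text{for all }n,t\text{ and all }\mathbf s\text{ with }s_n=0. \tag{1}
$$

Its throughput over $T$ slots is $(NT)^{-1}\sum_{n,t}\mathbb EK_n(t)$. Let $J_N$ be the supremum over all designs and horizons. Since a design can be repeated, $J_N$ is also the optimal long-run throughput.

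A design is *separated* if $\Phi_n(t)=\psi(Y_n(t))$ on every chosen channel. Its channel selection and its use of the control link are unrestricted. Let $J_N^{\rm sep}$ be the supremum over separated designs.

**Remarks:**

1. Constraint (1) protects the primary users without reference to their traffic model, as the separated design of [1] does. The general multi-channel constraint in [1] is weaker, because it averages over the other channels under the current belief.
2. Unlike [1], we let the transmitter remember its measurements and share randomness with the receiver.
3. In [1] the receiver observes only $K_n(t)$. When $\zeta=0$ there are no collisions, so step 4 gives it nothing more. Section V-A treats that receiver for $\zeta>0$.

## III. Single-Channel Formulation

### A. Policies

Consider one stationary channel for $T$ slots. Let $A_t\in\{0,1\}$ indicate that it is sensed in slot $t$. When $A_t=0$, the measurement $Y_t$ is blank and $\Phi_t=0$. Define

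$$
G_t=(A_1,O_1,\dots,A_t,O_t),\qquad W_t=(G_t,Y_1,\dots,Y_t),\qquad V_t=(W_{t-1},A_t,Y_t).
$$

These are the public history, the transmitter's history, and the transmitter's view just before the access decision.

A *policy* $\pi$ senses with a probability that depends on $W_{t-1}$. If it senses, it accesses with probability $\varphi(Y_t)$, where the test $\varphi$ depends on $W_{t-1}$ and satisfies $\int\varphi f_0\le\zeta$. An *NP policy* always uses $\varphi=\psi$.

A *procedure* may also use hidden randomness that is independent of the channel. Its decisions depend on the channel only through what it has observed. Hence the hidden randomness is independent of $(S_t,Y_t)$ given $(W_{t-1},A_t)$. Replacing the decision rules by their conditional probabilities given $W_{t-1}$ and $V_t$ therefore preserves the joint law of states and histories. We call the result the *induced policy*. It is admissible if $\Pr\{\Phi_t=1\mid W_{t-1},A_t,S_t=0\}\le\zeta$.

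### B. Objective and Constraints

The throughput, sensing rate and *information deficit* of a policy are

$$
J(\pi)=\frac1T\sum_t\mathbb EK_t,\qquad \Gamma(\pi)=\frac1T\sum_t\mathbb EA_t,\qquad D(\pi)=\frac1T\sum_td_t,
$$

where

$$
d_t=I(A_t;W_{t-1}\mid G_{t-1})-H(\Phi_t\mid V_t). \tag{2}
$$

The first terms in (2) sum to a causally conditioned directed information [15] from the measurements to the sensing decisions. The second term is the entropy of the access randomization. It vanishes for NP policies, which therefore have $D\ge0$.

A *mixture* is a finite convex combination of policies, possibly with different horizons. We extend $J,\Gamma,D$ to mixtures linearly. For real $R$, define

$$
C(\gamma,R)=\sup\{J:\ \Gamma\le\gamma,\ D\le R\}, \tag{3}
$$

where the supremum is over mixtures. Define $C_{\rm sep}(\gamma,R)$ in the same way using NP policies only. Both functions are concave and nondecreasing. We write $C(\gamma,\infty)$ when the constraint on $D$ is dropped.

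The horizon in (3) is unbounded, but the dual problem can be truncated with an explicit error. For $\lambda,\nu\ge0$, let

$$
\Lambda(\lambda,\nu)=\sup_\pi\,[J(\pi)-\lambda\Gamma(\pi)-\nu D(\pi)],
$$

and let $\Lambda_T$ be the same supremum over policies of horizon $T$.

**Proposition 1.** *For $\gamma\in(0,1]$ and $R\ge0$,*

$$
C(\gamma,R)=\min_{\lambda,\nu\ge0}\,[\lambda\gamma+\nu R+\Lambda(\lambda,\nu)]. \tag{4}
$$

*If $\zeta>0$, then $0\le\Lambda-\Lambda_T\le(1+\lambda+\nu)/(\mu\zeta T)$.*

*Proof.* See Appendix A. ∎

## IV. Optimal Joint Design and the Separation Threshold

### A. The Coding Theorem

**Theorem 1.** *In the model of Section II, $J_N\le C(\gamma,R)$ and $J_N^{\rm sep}\le C_{\rm sep}(\gamma,R)$ for every $N$, and*

$$
\lim_{N\to\infty}J_N=C(\gamma,R),\qquad \lim_{N\to\infty}J_N^{\rm sep}=C_{\rm sep}(\gamma,R).
$$

*Every throughput below $C(\gamma,R)$ is achieved, for large $N$, by designs of a fixed horizon with the following property. The joint law of their states, measurements and decisions is within total variation distance $o(1)$ of $N$ independent copies of a single-channel procedure.*

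*Proof.* See Appendix B. ∎

In the construction, the transmitter draws all its access decisions and its next sensing set at once. It uses a race among shared exponential variables, which produces exactly the desired product distribution. The receiver runs the same race with its own posterior distribution. When $D<R$, the control message is enough for both to find the same winner.

### B. The Separation Threshold

Define the rate at which separated designs saturate:

$$
R^*(\gamma)=\inf\{R\ge0:\ C_{\rm sep}(\gamma,R)=C_{\rm sep}(\gamma,\infty)\}.
$$

**Theorem 2.** *In the model of Section II, $R^*(\gamma)\le h(\min\{\gamma,1/2\})$, and the following hold.*

- *If $R>R^*(\gamma)$, then $C_{\rm sep}(\gamma,R)=C(\gamma,R)=C(\gamma,\infty)$.*
- *If $0\le R<R^*(\gamma)$, then $C_{\rm sep}(\gamma,R)<C(\gamma,R)$.*

*More precisely, for each $R\ge0$, $C_{\rm sep}(\gamma,R)=C(\gamma,R)$ if and only if $C_{\rm sep}(\gamma,R)=C(\gamma,\infty)$.*

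*Proof.* See Appendix C. ∎

Below the threshold, every separated design thus loses $\Omega(N)$ packets per slot.

The first part holds because an access reveals the state of the channel. This lets the NP test reproduce everything that any other admissible test would have learned. The second part rests on a difference in orders. Withholding a packet with small probability $\xi$ costs $O(\xi)$ in throughput and creates entropy of order $\xi\log(1/\xi)$. Announcing the withheld packets would use up that entropy, so the transmitter continues as though its detector had reported a busy channel. The main step is to bound the cost of this pretence uniformly over policies and horizons.

### C. Positivity of the Threshold

**Proposition 2.** *Suppose that $\beta>\alpha$, and that the events $\{\ell<\alpha/\beta\}$ and $\{\alpha/\beta<\ell<\tau\}$ both have positive probability under $f_0$. Then $R^*(\gamma)>0$ for all sufficiently small $\gamma$.*

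*Proof.* See Appendix D. ∎

For the Gaussian energy detector, the condition on $\ell$ reduces to $\tau>\alpha/\beta$. The single-channel simulations of [1] use ten samples, a signal-to-noise ratio of 5 dB and $\zeta=0.05$, which give $\tau\approx2.5$. Their first channel has $\alpha/\beta=1/4$. For many copies of that channel and small $\gamma$, separation is therefore strictly suboptimal in our model when there is no control link.

## V. Other Feedback Models

### A. Acknowledgements Only

Suppose that in step 4 the receiver learns only the indicators $K_n(t)$. Let $J_N^{\rm ack}$ be the optimal throughput.

**Theorem 3.** *Let $\zeta\le1/2$. Then*

$$
C(\gamma,R-\gamma h(\zeta))\le\liminf_NJ_N^{\rm ack}\le\limsup_NJ_N^{\rm ack}\le C(\gamma,R), \tag{5}
$$

*and*

$$
\liminf_NJ_N^{\rm ack}\ge\Big(1-\frac{h(\zeta)}{\omega q\log2}\Big)C(\gamma,R). \tag{6}
$$

*With this receiver, separated designs are asymptotically optimal if $R>R^*(\gamma)+\gamma h(\zeta)$. They are not if $C_{\rm sep}(\gamma,R)<C(\gamma,R-\gamma h(\zeta))$.*

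*Proof.* See Appendix E. ∎

**Proposition 3.** *Let $R=0$, $q\in(0,1)$ and $\eta>0$. There are a channel, a sensor with false alarm probability $1-q$, and values $\zeta>0$ and $\gamma$ with the following property. For either receiver and all large $N$, the optimal throughput is at least $1/q-\eta$ times that of every separated design.*

*Proof.* See Appendix F. ∎

### B. Control Information Inside the Packets

Return to the receiver of Section II. Let each packet carry one of $e^B$ symbols, which the receiver obtains on a success. The symbols, the access pattern and the control link may all carry data or control information.

The transmitter holds a uniform data message of $NT\varrho$ nats, independent of the channels and the shared randomness. The rate $\varrho$ is *achievable* if some sequence of designs with $N\to\infty$ satisfies (1) and lets the receiver decode with vanishing error probability.

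**Theorem 4.** *The supremum of achievable rates is*

$$
R+\sup\{BJ-D:\ \Gamma\le\gamma\},
$$

*where the inner supremum is over mixtures of single-channel policies.*

*Proof.* See Appendix G. ∎

## VI. Conclusion

For many independent, identical channels and a receiver that recognizes collisions, the joint design of OSA reduces to a single-channel problem with one entropy constraint. The separation principle holds exactly when the control link does not limit separated designs. Otherwise the detector should be randomized, and its randomness used to steer the receiver.

We have not determined the exact optimum for the acknowledgement-only receiver with $\zeta>0$, for finite $N$, or for correlated channels. The code used here has complexity exponential in $N$.

## Appendix A: Proof of Proposition 1

*Duality.* Let $\pi_0$ be the one-slot policy that senses with probability $\gamma/2$. Its test is $\varphi\equiv\zeta$ if $\zeta>0$, and $\varphi=\psi/2$ if $\zeta=0$. Then $\Gamma(\pi_0)<\gamma$ and $D(\pi_0)<0$.

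The concave nondecreasing function $C$ is therefore finite near $(\gamma,R)$ and has a supergradient $(\lambda,\nu)\ge0$ there. Every policy satisfies

$$
J\le C(\Gamma,D)\le C(\gamma,R)+\lambda(\Gamma-\gamma)+\nu(D-R).
$$

Hence $\lambda\gamma+\nu R+\Lambda(\lambda,\nu)\le C(\gamma,R)$. The reverse inequality holds for all $\lambda,\nu\ge0$ by (3). This proves (4).

*Scores.* The following device is also used in Appendix C. Give each success a reward $b$. The *value* of a policy, from a given initial law, is $\sum_t(b\,\mathbb EK_t-\lambda\mathbb EA_t-\nu d_t)$.

A *predictor* is a family of kernels $Q_t(a\mid G_{t-1})$. For a procedure and a predictor, the *score* of slot $t$ is

$$
bK_t-\lambda A_t+\nu\,[\log Q_t(A_t\mid G_{t-1})+h(a_t)+h(\varphi_t)]. \tag{7}
$$

Here $a_t$ and $\varphi_t$ are the probabilities of sensing and of access, given everything that the procedure has seen or drawn before that decision. Gibbs' inequality and the concavity of $h$ give:

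**(S)** The expected total score is at most the value of the induced policy. Equality holds for a policy paired with its true conditional laws $Q_t$.

Scores add along sample paths, so we may condition on the past and apply (S) to the remaining slots.

*Truncation.* Take $b=1$. Let $u_T(s)$ be the supremum of the $T$-slot value when $S_0=s$.

Repeat a policy of horizon $T_0$, with its own predictor, $T$ times. Cut the run into $T_0$ blocks of $T$ slots. Given the past, including the last state, each block has expected score at most $\max_su_T(s)$. Thus $T\Lambda\le\max_su_T(s)$.

Now start from the stationary law and sense with $\psi$ until an access reveals the maximizing state $s$. Since $q\ge\zeta$, this takes a time $\theta$ with $\mathbb E\theta\le1/(\mu\zeta)$. Use a nearly optimal policy in any remaining slots. Deleting the last slot of a policy lowers its value by at most $1+\nu$, so $u_{T-j}(s)\ge u_T(s)-j(1+\nu)$. Hence

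$$
T\Lambda_T\ge\max_su_T(s)-(1+\lambda+\nu)\mathbb E\theta.\qquad∎
$$

## Appendix B: Proof of Theorem 1

### Converse

Fix a design of horizon $T$. Let $X_n$ consist of all states and all potential measurements of channel $n$, and let $X=(X_1,\dots,X_N)$. Let $Z$ be all the shared randomness, and let $\Pi$ be the transcript of control messages and outcomes.

On channel $n$, the design is a procedure whose hidden randomness includes $Z$ and the other channels. Averaging (1) shows that its induced policy $\pi_n$ is admissible. If the design is separated, $\pi_n$ is an NP policy.

Each sensing set is a function of $Z$ and the preceding part of $\Pi$. The chain rule therefore gives

$$
H(\Pi\mid Z)\le NTR+\sum_{n,t}H(O_{n,t}\mid G_{n,t-1},A_{n,t}). \tag{8}
$$

The variables $X_1,\dots,X_N,Z$ are independent, and $G_{n,T}$ is a function of $(\Pi,Z)$. Hence

$$
H(\Pi\mid Z)\ge I(\Pi,Z;X)\ge\sum_nI(\Pi,Z;X_n)\ge\sum_nI(G_{n,T};X_n). \tag{9}
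$$

Fix $n$ and omit it from the histories. The pair $(G_{t-1},X_n)$ determines $W_{t-1}$, and together with $A_t$ it determines $V_t$. Also, $(\Phi_t,X_n)$ determines $O_t$. Thus

$$
H(G_T\mid X_n)\le\sum_t[H(A_t\mid W_{t-1})+H(\Phi_t\mid V_t)].
$$

Subtract this from $H(G_T)=\sum_t[H(A_t\mid G_{t-1})+H(O_t\mid G_{t-1},A_t)]$ to get

$$
I(G_T;X_n)\ge TD(\pi_n)+\sum_tH(O_t\mid G_{t-1},A_t). \tag{10}
$$

Together, (8)–(10) yield $\sum_nD(\pi_n)\le NR$. Also $\sum_n\Gamma(\pi_n)\le\gamma N$. The uniform mixture of the $\pi_n$ is therefore feasible in (3), and it has the throughput of the design.

### Achievability

Fix a mixture with $\Gamma\le\gamma$ and $D\le R$.

*Step 1: Forgetting after an access.* We may assume that in each policy, when $\Phi_t=1$, the probability of sensing in slot $t+1$ depends only on $G_t$.

To see this, let $\hat W_t$ consist of $G_t$ and the measurements taken after the most recent access. The state at that access is recorded in $G_t$. By the Markov property, the joint density factors at that slot, so the discarded measurements are independent of $(S_t,Y_t)$ given $(\hat W_{t-1},A_t)$.

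Replace the decision rules by their conditional probabilities given $\hat W_{t-1}$ and $(\hat W_{t-1},A_t,Y_t)$. Each new test is an average of admissible tests, with weights that do not depend on $Y_t$. By induction, the law of $(\hat W_{t-1},S_t,A_t,Y_t,\Phi_t)$ is unchanged. So $J$ and $\Gamma$ are unchanged. The deficit cannot increase, because both subtracted entropies in

$$
d_t=H(A_t\mid G_{t-1})-H(A_t\mid W_{t-1})-H(\Phi_t\mid V_t)
$$

are now conditioned on less. NP policies remain NP policies.

*Step 2: The symbol to be conveyed.* For a policy of horizon $T$, set $A_{T+1}=0$. Let $U_t$ take the value "access" if $\Phi_t=1$, and the value $A_{t+1}$ otherwise. Thus $U_t$ lies in a three-element set $\mathcal U$. The transmitter can draw it before transmitting, from its conditional law $P_t(\cdot\mid V_t)$.

Let $\bar P_t(\cdot\mid G_t)$ be the conditional law of $U_t$ given $G_t$, and put

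$$
\imath_t=\log\frac{P_t(U_t\mid V_t)}{\bar P_t(U_t\mid G_t)}.
$$

By Step 1,

$$
\mathbb E\imath_t=H(U_t\mid G_t)-H(U_t\mid V_t)=I(A_{t+1};W_t\mid G_t)-H(\Phi_t\mid V_t).
$$

Hence $\sum_t\mathbb E\imath_t=TD(\pi)$. Since $|\mathcal U|=3$ and $x\log^2x$ is bounded on $[0,1]$, the second moment of $\imath_t$ is bounded by an absolute constant.

The sensing decisions not contained in any $U_t$ are $A_1$ and those that follow an access. They depend only on public history, so both terminals draw them from shared randomness.

*Step 3: Staggering.* Fix $\eta\in(0,1)$ and a large integer $m$. The design lasts $m^2$ slots. Using $Z(0)$, assign the channels independently as follows.

- With probability $\eta$, a channel runs the policy $\pi_0$ of Appendix A in every slot.
- Otherwise it draws a policy from the mixture and a uniform starting slot in $\{1,\dots,m\}$. From that slot on, it repeats the policy.

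Each run ignores earlier runs, so it has the law of the policy started from stationarity.

In slot $t$, the possible ages of a started channel of the second kind are $\min\{t,m\}$ consecutive integers, each with probability $1/m$. Its mean value of $\imath$ is therefore

$$
\frac{\min\{t,m\}}{m}D+O(1/m)\le R+O(1/m),
$$

where we used $R\ge0$. Its sensing probability is likewise at most $\gamma+O(1/m)$.

Recall that $D(\pi_0)<0$ and $\Gamma(\pi_0)=\gamma/2$. For large $m$, there is thus a $\delta>0$ such that every channel satisfies, in every slot,

$$
\mathbb E\imath\le R-2\delta,\qquad \mathbb EA\le\gamma-\delta. \tag{11}
$$

The throughput of these $N$ independent procedures is at least $(1-\eta)(J-O(1/m))$. Call this the *ideal system*.

*Step 4: The code.* For each $\mathbf u\in\mathcal U^N$, let $Z(t)$ contain a unit exponential variable $E_{\mathbf u}$ and a uniform label in $\{1,\dots,\lfloor e^{NR}\rfloor\}$, all independent. Let $P$ and $\bar P$ be the products, over the channels, of the laws in Step 2.

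The transmitter selects

$$
\mathbf U=\arg\min_{\mathbf u}E_{\mathbf u}/P(\mathbf u),
$$

accesses accordingly, and sends the label of $\mathbf U$ at the start of the next slot. The receiver minimizes $E_{\mathbf u}/\bar P(\mathbf u)$ over the vectors with that label.

Given the past, the states and the measurements, $\mathbf U$ has exactly the law $P$. So (1) holds. Moreover, if the receiver were told $\mathbf U$ and the sensing budget were ignored, the code would generate exactly the ideal system. We bound the probability of a failure in that system.

Condition on the past, the states, the measurements and $\mathbf U=\mathbf u$. This fixes $P$ and $\bar P$. The winning ratio $x=E_{\mathbf u}/P(\mathbf u)$ is a unit exponential. Given $x$, every other $E_{\mathbf u'}$ is $P(\mathbf u')x$ plus a unit exponential. Hence $\mathbf u'$ beats $\mathbf u$ in the receiver's race with probability at most $x\bar P(\mathbf u')P(\mathbf u)/\bar P(\mathbf u)$. To cause an error it must also have the same label. Summing over $\mathbf u'$ and averaging over $x$ bounds the conditional error probability by

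$$
\frac{P(\mathbf u)}{\bar P(\mathbf u)\lfloor e^{NR}\rfloor}\le2\exp\Big(\sum_n\imath_{n,t}-NR\Big). \tag{12}
$$

By (11) and Chebyshev's inequality, with probability tending to one, $\sum_n\imath_{n,t}\le N(R-\delta)$ and at most $\gamma N$ channels are requested. The number of slots is fixed. So the probability of any decoding error or excess request tends to zero.

In the actual design, the receiver truncates any oversized request. The transmitter knows everything that the receiver knows, so it detects the first failure. From then on it follows the receiver's tuning and applies $\psi$. Thus (1) holds on all histories, and the design agrees with the ideal system with probability $1-o(1)$. Letting $N\to\infty$, then $m\to\infty$ and $\eta\to0$, proves the claims about $J_N$.

*Separated designs.* If $R>0$, replace $\pi_0$ by the policy that never senses. Then (11) still holds, and every access decision is $\psi(Y)$. If $R=0$, every NP policy in a feasible mixture has $I(A_t;W_{t-1}\mid G_{t-1})=0$ for all $t$. Its sensing decisions can be drawn from shared randomness, so Step 3 with the same replacement suffices and no code is needed. ∎

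## Appendix C: Proof of Theorem 2

The proof uses two lemmas.

**Lemma 1.** *For every policy there is an NP policy with the same sensing rate and at least the same throughput.*

*Proof.* Fix an admissible test $\varphi$. In state $s$ it produces either a measurement without access, with density $(1-\varphi)f_s$, or a measurement together with the revealed state, with density $\varphi f_s$. We simulate this output while actually using $\psi$.

Put $x_s=\int(1-\psi)\varphi f_s$ and $z=\int\psi(1-\varphi)f_0$. Since $\int\varphi f_0\le\int\psi f_0$, we have $x_0\le z$.

Suppose that $\psi(Y)=0$. We report no access. With probability $1-\varphi(Y)$ we report the measurement $Y$, and otherwise a fresh sample from $\psi(1-\varphi)f_0/z$.

If $x_0=0$, the second option has probability zero in both states, because $f_0>0$ wherever $\psi=0$. If $x_0>0$, then $z>0$, $\tau<\infty$ and $x_1\le\tau x_0$. Since $\tau\psi f_0\le\psi f_1$, the reports in state $s$ have density

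$$
(1-\psi)(1-\varphi)f_s+\frac{x_s}{z}\psi(1-\varphi)f_0\le(1-\varphi)f_s.
$$

In both cases, the measure generated so far is dominated by the target law.

Suppose that $\psi(Y)=1$. Then the access reveals $s$, and we sample the report from the normalized remainder of the target law in state $s$. That remainder has mass $\int\psi f_s$, so the simulation is exact.

Run the given policy on these simulated outputs. The joint law of the states and sensing decisions is preserved. The real throughput is $qT^{-1}\sum_t\mathbb EA_tS_t$. This is at least $J(\pi)$, because $\int\varphi f_1\le q$ by the Neyman–Pearson lemma. Take the induced policy. ∎

**Lemma 2.** *For every $\lambda\ge0$ and $\nu>0$ there is a $c>0$ such that every NP policy satisfies*

$$
(1+c)J(\pi)-\lambda\Gamma(\pi)-\nu D(\pi)\le\Lambda(\lambda,\nu). \tag{13}
$$

*Proof.* Use the scores (7), with $b=1+c\in(1,2]$ to be chosen below. Let $v_n$ be the supremum of the $n$-slot value over NP policies started from $S_0=1$, with reward $b$. Let $v_n'$ be the supremum over all policies started from $S_0=1$, with reward $1$.

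Appending an unused slot, or deleting the last slot, shows that $v_{n-1}\le v_n\le v_{n-1}+2$. We need two further bounds.

(a) *From any initial law, every $n$-slot NP procedure with any predictor has expected score at most $v_n+2$.* Here $h(\varphi_t)=0$, and $\log Q_t(A_t\mid G_{t-1})+h(a_t)$ has nonpositive conditional mean. So the slots up to and including the first success contribute at most $b$. By (S), the rest contribute at most $v_n$.

(b) *Some NP policy and predictor have expected score at least $v_n-\kappa$ from every initial law, where $\kappa=1+(\lambda+2)/(\mu q)$.* Sense until the first success, which takes mean time at most $1/(\mu q)$. Then use a policy whose value is within $1$ of optimal for the remaining slots.

Define

$$
z=\int(1-\psi)\min\{f_0,f_1\},\qquad g=\frac{(1-\psi)\min\{f_0,f_1\}}{z},\qquad \kappa'=\frac{\kappa+2}{\mu z}.
$$

Here $z>0$ because $q<1$. Since $h(\xi)/\xi\to\infty$ as $\xi\to0$, we can fix $\xi\in(0,1)$ such that

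$$
c:=\min\{1,\ \mu q\,[\nu h(\xi)-\xi(\kappa'+2)]\}>0.
$$

None of these constants depends on $n$ or $b$.

We prove by induction that $v_n'\ge v_n$. This is clear if $v_n=0$, which includes $n=0$. Otherwise take $\eta\in(0,v_n)$ and an NP policy, with its true predictor, whose expected score exceeds $v_n-\eta$.

*Preparing the policy.* Nothing is measured before the first sensed slot $\sigma$. By conditioning on its best value, we may take $\sigma\le n$ to be deterministic. Put $k=n-\sigma$.

For $y$ with $\psi(y)=0$, write the expected score of the last $k$ slots, given $Y_\sigma=y$ and $S_\sigma=s$, as

$$
v_k+2-u(y,s).
$$

By (a), $u\ge0$. If the mean of $u$ given silence in slot $\sigma$ exceeds $\kappa+2$, replace the continuation after silence by the policy and predictor in (b). Silence is public, so this is allowed, and it raises the score. We may therefore assume that this mean is at most $\kappa+2$.

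Each state has probability at least $\mu$ in slot $\sigma$, and $g\le(1-\psi)f_s/z$. It follows that

$$
\int g(y)\,u(y,s)\,dy\le\kappa'\qquad(s=0,1). \tag{14}
$$

*Withholding a packet.* When $\psi(Y_\sigma)=1$, stay silent with probability $\xi$. In that case draw $Y'$ from $g$ and continue as if $Y'$ had been measured. Keep the same predictor. This procedure is admissible.

On the event $\psi(Y_\sigma)=1$, slot $\sigma$ gains $\nu h(\xi)$. When the packet is withheld, the original current reward and future score would have had conditional mean at most $2+(v_k+2)$, by (a). The new future score has conditional mean at least $v_k+2-\kappa'$ in either state, by (14). The event $\psi(Y_\sigma)=1$ has probability at least $\mu q$. So the expected score increases by at least $c$.

*Closing the induction.* Let $\theta\ge\sigma$ be the first success of the modified procedure. After slot $\theta$ it is an NP procedure started from an idle state. Its remaining score therefore has conditional mean at most $v_{n-\theta}$, and $v_{n-\theta}\le v'_{n-\theta}$ by induction.

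Replace that continuation by a general policy and predictor within $\eta$ of $v'_{n-\theta}$, scored with reward $1$. Also lower the reward of the first success from $1+c$ to $1$, which costs at most $c$. By (S),

$$
v_n'\ge(v_n-\eta)+c-\eta-c.
$$

Letting $\eta\to0$ completes the induction.

*Passing to averages.* Repeat an NP policy of horizon $T$, with its own predictor, $j$ times from stationarity. By (a),

$$
jT\,[(1+c)J-\lambda\Gamma-\nu D]\le v_{jT}+2\le v'_{jT}+2. \tag{15}
$$

Next, start from stationarity and sense with $\psi$ for at most $\lceil\sqrt n\rceil$ slots. At the first success, run a policy within $1$ of $v_n'$. Pad with unused slots to the horizon $n+\lceil\sqrt n\rceil$. A success occurs with probability $1-o(1)$, and $v_n'=O(n)$. Hence $\limsup_nv_n'/n\le\Lambda(\lambda,\nu)$. Dividing (15) by $jT$ and letting $j\to\infty$ gives (13). ∎

*Proof of the theorem.* Lemma 1 gives $C_{\rm sep}(\gamma,\infty)=C(\gamma,\infty)$. Since $d_t\le H(A_t)$ and $h$ is concave, every mixture with $\Gamma\le\gamma$ has $D\le h(\min\{\gamma,1/2\})$. This proves the bound on $R^*$. Monotonicity and the inequalities $C_{\rm sep}(\gamma,R)\le C(\gamma,R)\le C(\gamma,\infty)$ give the claim for $R>R^*$ and the "if" direction.

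For the other direction, suppose that $C_{\rm sep}(\gamma,R)=C(\gamma,R)<C(\gamma,\infty)$. Take a minimizer $(\lambda,\nu)$ in (4). If $\nu=0$, then

$$
C(\gamma,\infty)\le\lambda\gamma+\Lambda(\lambda,0)=C(\gamma,R),
$$

which is false. So $\nu>0$. Applying Lemma 2 to feasible NP mixtures gives

$$
(1+c)\,C_{\rm sep}(\gamma,R)\le\lambda\gamma+\nu R+\Lambda(\lambda,\nu)=C(\gamma,R).
$$

Blind sensing shows that $C_{\rm sep}(\gamma,R)\ge\gamma\omega q>0$, so this is a contradiction. Finally, $R<R^*$ implies $C_{\rm sep}(\gamma,R)<C(\gamma,\infty)$, and hence $C_{\rm sep}(\gamma,R)<C(\gamma,R)$. ∎

## Appendix D: Proof of Proposition 2

All policies in this appendix are NP policies. Let

$$
r=\sup_\pi\frac{\sum_t\mathbb EA_tS_t}{\sum_t\mathbb EA_t}=\sup_\pi\frac{J(\pi)}{q\,\Gamma(\pi)},
$$

over policies with $\Gamma(\pi)>0$. We show that this ratio cannot be approached with a negligible information deficit.

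The belief $b_t=\Pr\{S_t=1\mid W_{t-1}\}$ lies in $[\alpha,\beta]$. Without sensing it moves from $b$ to $\mathcal Tb=\alpha+(\beta-\alpha)b$. Let $b'$ be the random next belief after sensing. Let $w(b)$ be the supremum of $\sum_t\mathbb EA_t(b_t-r)$ over finite-horizon policies with $b_1=b$. Then $w\ge0$, $w(\omega)=0$, and

$$
w(b)=\max\{w(\mathcal Tb),F(b)\}=\max\Big\{0,\ \sup_{k\ge0}F(\mathcal T^kb)\Big\},\qquad F(b)=b-r+\mathbb E[w(b')\mid b].
$$

Both $\mathcal Tb$ and $b'$ are stochastically increasing in $b$. For $b'$, this holds because the posterior increases with the prior and with the likelihood ratio, and the likelihood ratio is stochastically larger in the idle state. Value iteration then shows that $w(b)$ and $F(b)-b$ are nondecreasing. They are bounded, because $0\ge F(\omega)\ge-1+\omega q\,w(\beta)$.

Define the nonnegative regrets $\rho(b,1)=w(b)-F(b)$ and $\rho(b,0)=w(b)-w(\mathcal Tb)$. Telescoping gives

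$$
T(J/q-r\Gamma)\le-\sum_t\mathbb E\rho(b_t,A_t). \tag{16}
$$

We claim that $F(\omega)=0$. In each sensed slot, the event $\ell(Y_t)<\alpha/\beta$ has conditional probability at least a constant $c_0>0$. It causes silence and leaves the belief below $\omega$ until the next sensed slot. The first sensed slot has belief $\omega$. Hence the expected number of sensed slots with belief at most $\omega$ is at least $c_0T\Gamma$. Each has regret at least $-F(\omega)$. By (16), $J/(q\Gamma)\le r+c_0F(\omega)$ for every policy, and the definition of $r$ forces $F(\omega)=0$.

It follows that $w=0$ below $\omega$ and $w=F$ above $\omega$. Since $F(b)-b$ is nondecreasing,

$$
\rho(b,a)\ge(1-\beta+\alpha)\chi(b,a),\qquad \chi(b,1)=(\omega-b)^+,\quad \chi(b,0)=(b-\omega)^+.
$$

Append two unused slots to the policy. This changes none of its totals, so (16) remains valid with those slots in the sum. A success in slot $t$ gives $b_{t+1}=\beta$. Therefore

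$$
\sum_t\mathbb E\chi(b_t,A_t)\ge(\beta-\omega)\sum_t\Pr\{K_t=1,A_{t+1}=0\}. \tag{17}
$$

Now suppose that $K_t=1$ and $A_{t+1}=1$. Slot $t+1$ is then silent with a fixed positive probability. Given that public history, $Y_{t+1}$ has density proportional to $(1-\psi)(\beta f_1+(1-\beta)f_0)$. The belief $b_{t+2}$ is above or below $\omega$ according as $\ell(Y_{t+1})$ is above or below $\alpha/\beta$. By hypothesis, $\min_a\mathbb E[\chi(b_{t+2},a)\mid G_{t+1}]$ is a fixed positive constant on this event.

Since $0\le\chi\le1$ and $d_t=I(A_t;W_{t-1}\mid G_{t-1})$, Pinsker's inequality gives

$$
\mathbb E\chi(b_t,A_t)\ge\mathbb E\min_a\mathbb E[\chi(b_t,a)\mid G_{t-1}]-\sqrt{d_t/2}.
$$

Summing and applying the Cauchy–Schwarz inequality, we obtain, for a constant $c_1>0$,

$$
\sum_t\mathbb E\chi(b_t,A_t)\ge c_1\sum_t\Pr\{K_t=1,A_{t+1}=1\}-T\sqrt{D/2}. \tag{18}
$$

Average (17) and (18) and substitute into (16). For a constant $c_2>0$ that does not depend on the policy,

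$$
(1+c_2)J\le q\,(r\Gamma+\sqrt D).
$$

By concavity this also holds for mixtures, so $C_{\rm sep}(\gamma,R)\le q(r\gamma+\sqrt R)/(1+c_2)$.

Choose one policy whose ratio $r'$ exceeds $r/(1+c_2)$, and let $\gamma_0$ be its sensing rate. For $\gamma\le\gamma_0$, mixing it with the policy that never senses gives $C_{\rm sep}(\gamma,\infty)\ge qr'\gamma$. This exceeds the preceding bound for all small $R$. Hence $R^*(\gamma)>0$. ∎

## Appendix E: Proof of Theorem 3

An acknowledgement-only design is also a design in the sense of Section II. Both converse bounds of Theorem 1 therefore apply to it.

For the lower bound in (5), use Appendix B with $\bar P_t$ conditioned on $(G_{t-1},A_t,K_t)$ instead of $G_t$. Decoding $\mathbf U$ reveals the access decisions, so the receiver recovers $G_t$ before it tunes for the next slot. The mean of $\imath_t$ increases by

$$
H(\Phi_t\mid G_{t-1},A_t,K_t)\le h(\zeta)\,\mathbb EA_t.
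$$

The inequality holds because, given $K_t$, the decision $\Phi_t$ is determined by the collision indicator, and a sensed slot has a collision with probability at most $\zeta\le1/2$.

For $\zeta>0$, the policy $\pi_0$ now has $\mathbb E\imath=-I(\Phi_1;K_1\mid A_1)$, which is still negative. For $\zeta=0$ nothing changes. Thus (11) holds for every mixture with $\Gamma\le\gamma$ and $D\le R-\gamma h(\zeta)$. This proves (5).

If $R>R^*+\gamma h(\zeta)$, the same argument applies to NP mixtures, with the policy that never senses in place of $\pi_0$. Separated designs then achieve $C_{\rm sep}(\gamma,R-\gamma h(\zeta))=C(\gamma,\infty)$. The condition for suboptimality follows from (5) and the converse for separated designs.

For (6), let $x=h(\zeta)/(\omega q\log2)$. We may assume that $x<1$. The one-slot policy that senses with probability $\gamma$ and uses the test $\psi/2$ has $D\le-\gamma\omega q\log2$. Give it weight $x$, and give weight $1-x$ to a mixture that is feasible for $(\gamma,R)$. The result is feasible for $(\gamma,R-\gamma h(\zeta))$. ∎

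## Appendix F: Proof of Proposition 3

Take a small $\delta>0$. Set $\beta=1-\delta$ and choose $\alpha$ so that $\omega=\delta^2$. On the alphabet $\{0,1,2\}$, let

$$
f_1=(0,\ 1-q,\ q),\qquad f_0=(1-p-\zeta,\ p,\ \zeta),
$$

where $p$ and $\zeta$ are small and $0<\zeta<pq/(1-q)$. The NP test accesses exactly when $Y=2$.

*Separated designs.* By Theorem 1 it suffices to bound NP policies with $D=0$. For these, $A_t$ is independent of the states given $G_{t-1}$.

Call an idle slot *undiscovered* if no earlier success has occurred in the same run of idle slots. Given $G_{t-1}$, let $x_t$ be the probability that slot $t$ is idle and undiscovered, and let $z_t$ be the probability that it is busy. We claim that $\delta x_t\le\alpha z_t$.

Equality holds initially. Silence multiplies the two probabilities by factors proportional to $1-q$ and $1-\zeta$, and $1-q\le1-\zeta$. An access sets $x=0$. A transition gives $x'=\beta x+\alpha z$ and $z'\ge(1-\alpha)z+\delta x$, so

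$$
\alpha z'-\delta x'\ge(\beta-\alpha)(\alpha z-\delta x)\ge0.
$$

This proves the claim, and hence $x_t\le\omega$.

The expected number of successes that are the first in their run is therefore at most $q\omega T\Gamma$. Each is followed by fewer than $1/\delta$ further idle slots in that run on average, and each such slot yields a success with probability at most $q$. Thus

$$
C_{\rm sep}(\gamma,0)\le\gamma q\omega(1+q/\delta)=\gamma q\delta(q+\delta). \tag{19}
$$

*A joint design.* Fix $\xi\in(0,1)$ and let $T=\lceil\delta^{-2}\rceil$. Sense from the first slot until $Y=0$ is observed. When $Y=2$, access with probability $1-\xi$.

First evaluate this policy at $p=\zeta=0$. The expected number of sensed idle slots is $m=\omega(1-\beta^T)/\delta$, and $m\sim\delta$ as $\delta\to0$. We have

$$
TJ=(1-\xi)qm,\qquad T\Gamma\le1+m,\qquad TD\le h(\omega)+m\,h(\delta)-qm\,h(\xi).
$$

The last bound uses $\sum_tI(A_t;W_{t-1}\mid G_{t-1})\le H(A_1,\dots,A_T)\le h(\omega)+m\,h(\delta)$.

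Since $h(\omega)=o(\delta)$, the deficit is negative for small $\delta$. Fix such a $\delta$. All alphabets are finite, so $J$, $\Gamma$ and $D$ are continuous in $(p,\zeta)$. For sufficiently small $p$ and $\zeta$ as above, $D+\Gamma h(\zeta)<0$.

Set $\gamma=\Gamma$. By Theorem 3, throughput $J$ is asymptotically achievable with either receiver. Its ratio to the bound (19) tends to $(1-\xi)/q$ as $(p,\zeta)\to0$ and then $\delta\to0$. Take $\xi$ small. ∎

## Appendix G: Proof of Theorem 4

*Converse.* Let $M$ be the data message, and include the received symbols in $\Pi$. They add at most $B\sum_{n,t}\mathbb EK_n(t)$ to the right side of (8). Since $M$, $Z$ and $X$ are independent, (9) becomes

$$
H(\Pi\mid Z)\ge I(\Pi;M\mid Z)+I(\Pi,Z,M;X)\ge I(\Pi;M\mid Z)+\sum_nI(G_{n,T};X_n).
$$

Let $P_e$ be the decoding error probability. Fano's inequality and (10) give

$$
(1-P_e)\varrho\le R+BJ-D+\frac{\log2}{NT},
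$$

where $J$ and $D$ belong to the uniform mixture of the induced policies. That mixture has $\Gamma\le\gamma$.

*Achievability.* Fix a mixture with $\Gamma\le\gamma$. The policy that never senses has $BJ-D=0$, so we may assume that $BJ-D\ge0$.

In Appendix B, append a uniform packet symbol to $U_t$ whenever $\Phi_t=1$. Let $\bar P_t$ be conditioned also on the received symbol. This changes $\imath_t$ to $\imath_t-BK_t$, so Step 3 applies with $D-BJ\le0$ in place of $D$.

In each slot after the first $m$, send a fresh submessage with $\lceil e^{N\varrho'}\rceil$ values. Give each value its own independent family of exponentials and labels. The transmitter races within the family of the true value. The receiver races over all families, keeping only the correct label.

For every submessage, $\mathbf U$ still has law $P$, so (1) holds. The bound (12) is multiplied by at most $\lceil e^{N\varrho'}\rceil$. For large $m$, the error probability therefore tends to zero whenever

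$$
\varrho'<R+(1-\eta)(BJ-D).
$$

One extra slot carries the last label. The overall rate is $\varrho'(1-O(1/m))$. Let $m\to\infty$ and $\eta\to0$. ∎
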